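\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{plug}}}
\newcommand{\Kh}{\widehat K}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Price of Being Model-Free on the Linear Quadratic Regulator:\\ A Memory Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu and Recht showed that two particular model-free algorithms need more samples than a model-based plugin method on the Linear Quadratic Regulator (LQR). We ask whether \emph{every} model-free algorithm for policy optimization does, using the standard definition that such an algorithm has less memory than the model occupies. We prove that every learner with $S$ bits of memory has, on some system with $n$ states, $\Omega(n^2/S)$ times the excess cost of certainty equivalence. The bound allows adaptive exploration and unlimited computation, and it applies to the leading term of the risk after $N$ rollouts. It holds even with a single input, where the controller has only $n$ entries. Conversely, we give an algorithm that works with any memory between the size of the controller and the size of the model, and loses at most a factor $O(n^2\log N/S)$ on every polynomially conditioned stable system. This determines the worst-case gap between model-based and model-free control up to one logarithm.
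\end{abstract}

\section{Introduction}

Does a learner have to build a model in order to use its data efficiently? Tu and Recht~\cite{tu} gave evidence that in continuous control it does. They computed asymptotic risks on the Linear Quadratic Regulator (LQR), and found that least-squares temporal difference learning (LSTD) and REINFORCE lose factors of the dimension against fitting the dynamics by least squares. Their lower bounds concern these two algorithms, so they leave open whether a better model-free method could close the gap.

To settle this one needs a definition of model-free. The standard one in reinforcement learning (RL) theory is based on space: an algorithm is model-free if its memory is of smaller order than the size of the model~\cite{strehl,jin}. For an LQR with $n$ states and $d$ inputs, the model has about $n^2$ entries and the controller has $nd$. The question is therefore whether a learner can find a controller at the optimal statistical rate while storing $o(n^2)$ bits. In tabular MDPs, several analogous questions have positive answers~\cite{sidford,zhang,li}.

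We show that for LQR the answer is no. A learner with $S$ bits must lose a factor of order $n^2/S$ against certainty equivalence, and up to a logarithm it never has to lose more. On our hard instances, certainty equivalence reaches a small excess cost $\varepsilon$ with $\Theta(nd/\varepsilon)$ transitions. The best learner with controller-sized memory needs $\widetilde\Theta(n^2/\varepsilon)$. For a single input, a loss of a factor of the state dimension is thus unavoidable for every such learner, including policy gradient with any baseline, critic or averaging scheme that fits in that memory.

\section{Main Results}

We consider the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_n),
\]
with $d\le n$ inputs, unknown $\Theta=(A,B)$, and known positive definite cost matrices $(Q,R)$. Write $z_t=(x_t,u_t)$. Let $J(K)$ be the infinite horizon average of $x_t^\top Qx_t+u_t^\top Ru_t$ under $u_t=Kx_t$, with $J(K)=\infty$ if $K$ is not stabilizing. The optimal gain is $K_\star=K(\Theta)$ and its cost is $J_\star$.

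A learner performs $N$ rollouts of length $T\ge2$. It may choose its inputs adaptively, subject to $\norm{u_t}^2\le n$, so that the input has no more power than the noise. It then returns a gain $\Kh$ and incurs
\[
\Risk:=\E\min\{1,\,J(\Kh)-J_\star\}.
\]
The truncation keeps the risk finite when $\Kh$ is unstable with small probability. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants, and $c$ denotes a sufficiently large absolute constant.

\paragraph{Model-based algorithm.}
By \emph{random inputs} we mean independent $u_t$, uniform on $\{\pm\sqrt{n/d}\}^d$. Our benchmark is certainty equivalence, given in Algorithm~\ref{alg:ce}. It uses no structural knowledge of $\Theta$.

\begin{algorithm}[htb]
\caption{Model-based algorithm (certainty equivalence).}\label{alg:ce}
\begin{algorithmic}[1]
\State Collect $N$ rollouts with random inputs.
\State Set $\widehat\Theta=(\sum x_{t+1}z_t^\top)(\sum z_tz_t^\top)^{-1}$, summing over all transitions.
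\State \textbf{return} $K(\widehat\Theta)$, or $0$ if this is undefined.
\end{algorithmic}
\end{algorithm}

\paragraph{Model-free algorithms.}
An \emph{$S$-bit learner} has a memory state in $\{0,1\}^S$. At each step it chooses $u_t$ from its memory and $x_t$, and then rewrites its memory using $(x_t,u_t,x_{t+1})$. The output is computed from the final memory. These maps are arbitrary measurable functions. They may be randomized, and may depend on the clock and on all known parameters. The learner is \emph{model-free} if $S=o(n^2)$. This covers policy search with memory near $nd$, as well as low-rank or sketched critics and models. It does not cover methods such as LSTD that store a full quadratic form.

\subsection{A Gap for Every Model-Free Algorithm}

We first record the risk of the benchmark. Call an instance \emph{$\Gamma$-regular} if
\[
n,\ T,\ \norm A,\ \norm B,\ J(0)\le\Gamma,\qquad \Gamma^{-1}I\preceq Q,R\preceq\Gamma I .
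\]
In particular, $A$ is stable. Let $P$ solve the Riccati equation, put $\Psi=R+B^\top PB$, and let $\Sigma$ be the stationary state covariance under $K_\star$. Let $G=G(\Theta)=\sum_{t<T}\E z_tz_t^\top$ under random inputs. Define
\[
\norm{\Delta}_\star^2:=\Tr(\Psi\Delta\Sigma\Delta^\top),\qquad
\Rp:=\E\norm{\partial K(\Theta)[WG^{-1/2}]}_\star^2 ,
\]
where $\partial K$ is the derivative of the optimal gain and $W$ is a standard Gaussian $n\times(n+d)$ matrix. The following is a quantitative form of the usual delta method calculation.

\begin{thm}\label{thm:ce}
On every $\Gamma$-regular instance and for $N\ge\Gamma^c$, Algorithm~\ref{alg:ce} satisfies $|N\cdot\Risk-\Rp|\le\Gamma^cN^{-1/6}$.
\end{thm}

Our hard instances are feedforward noise cancellation problems. Fix an integer $2\le h\le n/(4d)$, and put $m=dh$, $p=n-2m$ and $\kappa=n^{-2}$. The state is $x=(\xi,\zeta,y)\in\R^m\times\R^m\times\R^p$. Here $\xi$ is a delay line for the input, $\zeta$ is a delay line for a disturbance, and $y$ is a bank of sensors that hears both. Let $E_j\in\R^{m\times d}$ inject $\R^d$ as the $j$-th block of $\R^m$, with $E_j=0$ for $j\notin\{1,\dots,h\}$. Let $Z$ be the shift, so $ZE_j=E_{j+1}$ for $j\ge1$. For $q\in[\kappa^2,1]$, the family $\mathcal G(h,q)$ consists of the instances
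\[
A=\begin{bmatrix}Z&0&0\\0&Z&0\\C&D&0\end{bmatrix},\quad
B=\begin{bmatrix}E_1\\0\\0\end{bmatrix},\quad
Q=\diag(qI_{2m},I_p),\quad R=qI_d,
\]
with $C^\top C=\kappa^2I_m$ and $\norm D\le\kappa$. These systems settle in $h+1$ steps, since $A^{h+1}=0$. Whenever we use this family we assume $T\le n^2$, which makes it $n^4$-regular. The relevant rate is
\[
r:=\frac{\kappa^2}{q}\cdot\frac{dm}{T_e},\qquad T_e:=T\min\{1,T/h\}.
\]

\begin{thm}\label{thm:cefam}
Every instance of $\mathcal G(h,\kappa^2)$ has $\Rp\lesssim r$.
\end{thm}

Our main result is a lower bound for all learners with limited memory.

\begin{thm}\label{thm:lb}
Let $S\ge h$ and $N\ge n^{14}$. Every $S$-bit learner satisfies
\[
\sup_{\mathcal G(h,q)}N\cdot\Risk\ \gtrsim\ r\cdot\max\Big\{1,\frac{ndh}{S}\Big\}.
\]
This remains true if the memory is unlimited within each rollout.
\end{thm}

To interpret these results, let $n\ge8d$, $h=\lfloor n/(4d)\rfloor$, $q=\kappa^2$ and $T\ge h$. For $N\ge n^c$, certainty equivalence has risk $O(nd/(NT))$, and every $S$-bit learner has worst-case risk
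\[
\Omega\Big(\frac{n^2}{S}\cdot\frac{nd}{NT}\Big).
\]
So a learner that comes within a constant factor of certainty equivalence must keep $\Omega(n^2)$ bits, even when $d=1$. The ratio does not decay with $N$, and it is the same for shorter rollouts. For a learner whose precision grows with $N$, the extra bits are of course counted in $S$.

The lower bound is sharp for all $h$ and $q$.

\begin{thm}\label{thm:ubfam}
Let $N\ge n^{14}$ and $S\ge c\,dm\log N$. Some $S$-bit learner satisfies
\[
\sup_{\mathcal G(h,q)}N\cdot\Risk\ \lesssim\ r\cdot\max\Big\{1,\frac{ndh\log N}{S}\Big\}.
\]
\end{thm}

On this family, the memory needed for the optimal rate is therefore the size of the controller times the settling time, up to a logarithm. Taking $q=1$ shows that the gap in minimax risk also occurs with identity cost matrices. In that case the benchmark is the plugin method that fits only $C$ and $D$.

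\subsection{A Matching Algorithm for Every Instance}

We next show that no other regular instance has a substantially larger gap. Algorithm~\ref{alg:mf} estimates $k$ rows of $\Theta$ at a time and adds up their effects on the gain. These effects must all be measured from one reference model $\Theta_0$, which is too large to store. The algorithm instead regenerates its entries from fresh data, in such a way that the same values are obtained each time.

\begin{algorithm}[htb]
\caption{Small-memory algorithm for policy optimization.}\label{alg:mf}
\begin{algorithmic}[1]
\Require Group size $k$, bound $\Gamma$. Put $g=\lceil n/k\rceil$ and $N'=\lfloor(N-N^{3/4})/g\rfloor$.
\State Find a grid of mesh $N^{-1/3}$ that stays away from all entries of $\Theta$, and store its offset. Let $\Theta_0$ be $\Theta$ rounded down to this grid. Whenever an entry of $\Theta_0$ is needed, estimate it from fresh rollouts and round (Lemma~\ref{lem:pilot}).
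\State Set $\Kh=K(\Theta_0)$. Gains and inverses are computed in small space (Lemma~\ref{lem:space}).
\For{each of $g$ groups of at most $k$ rows, with coordinate projection $\Pi_j$}
\State Load $\Pi_j\Theta_0$, and from $N'$ rollouts with random inputs form
\[
\Delta_j=\frac1{N'}\sum\Pi_j(x_{t+1}-\Theta_0z_t)z_t^\top\,G(\Theta_0)^{-1}.
\]
\State Add $K(\Theta_0+\Delta_j)-K(\Theta_0)$ to $\Kh$. Discard $\Delta_j$ and $\Pi_j\Theta_0$.
\EndFor
\State \textbf{return} $\Kh$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ub}
Let $1\le k\le n$ and $N\ge\Gamma^c$. Algorithm~\ref{alg:mf} uses at most $N$ rollouts and $O((k+d)n\log N)$ bits. On every $\Gamma$-regular instance,
\[
N\cdot\Risk\le\lceil n/k\rceil\,\Rp+\Gamma^cN^{-1/6}.
\]
\end{thm}

Fix $n,d,T,N,\Gamma$. Let $\mathrm{Price}(S)$ be the infimum of those $\lambda$ for which some $S$-bit learner has $N\cdot\Risk\le\lambda\Rp+N^{-1/7}$ on all $\Gamma$-regular instances.

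\begin{cor}\label{cor:price}
Let $n\ge8d$, $2\le T\le n^2$, $\Gamma\ge n^4$, $N\ge\Gamma^c$ and $S\ge c\,nd\log N$. Then
\[
\max\Big\{1,\frac{n^2}{S}\Big\}\ \lesssim\ \mathrm{Price}(S)\ \lesssim\ \max\Big\{1,\frac{n^2\log N}{S}\Big\}.
\]
\end{cor}
\begin{proof}
For the lower bound, apply Theorems~\ref{thm:cefam} and~\ref{thm:lb} with $h=\lfloor n/(4d)\rfloor$ and $q=\kappa^2$. Then $dh\ge n/8$, and $N^{-1/7}$ is negligible against $r\ge n^{-2}$. For the upper bound, apply Theorem~\ref{thm:ub} with the largest $k$ that fits in memory.
\end{proof}

\section{Related Work}

For tabular MDPs, the definition of model-free by space is due to Strehl et al.~\cite{strehl} and Jin et al.~\cite{jin}. Algorithms that store only value estimates attain the minimax rate with a generative model~\cite{sidford,zurek} and the leading term of the minimax regret~\cite{zhang}. Averaged $Q$-learning is asymptotically efficient under regularity conditions~\cite{li}. Sun et al.~\cite{sun} prove an exponential separation for factored MDPs under a different definition, in which states are seen only through a class of value functions. Tu and Recht~\cite{tu} suggested applying that definition to LQR. Cheikhi and Russo~\cite{cheikhi} observe that it is vacuous in their linear quadratic setting, and they explain the inefficiency of LSTD by structure that value functions cannot represent.

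For LQR, the excess cost of certainty equivalence is quadratic in the model error~\cite{mania,simchowitz}, and the method is instance-optimal in a local minimax sense~\cite{wagenmaker}. Lee et al.~\cite{lee} obtain lower bounds from the van Trees inequality. None of these bounds restricts memory, so they apply equally to both kinds of method. Some model-free methods reach the $\widetilde O(1/\varepsilon)$ rate in the accuracy~\cite{ju,moghaddam}; our results concern the factor in front of $1/\varepsilon$. Han et al.~\cite{han} limit the bits sent from plant to controller, which is a different resource. We know of no earlier separation between bounded and unbounded memory for learning an LQR controller.

In statistics, limited memory is known to raise the sample complexity of detection and regression problems~\cite{shamir,steinhardt,dagan,sharan,pensia}. As in several of these works, we view the memory as a message passed between blocks of data. Lemma~\ref{lem:message}, and its use with the van Trees inequality~\cite{gill}, come from Barnes et al.~\cite{barnes}. Wu et al.~\cite{wu} also use Fisher information, to obtain a logarithmic memory penalty in mean estimation. Hadar et al.~\cite{hadar} study the related problem of estimating a correlation with limited communication. In our problem a bound on the total Fisher information is not enough, because the target fits in memory. We also show that the learner cannot aim this information in the right directions, using a change of measure in the style of Russo and Zou~\cite{russo}.

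Algorithm~\ref{alg:mf} is a version of Le Cam's one-step estimator. Shifting and rounding to make a computation repeatable goes back to Saks and Zhou~\cite{saks}, and it is a basic tool of replicable learning~\cite{impagliazzo}. Our small-space solver is the natural policy gradient method of Fazel et al.~\cite{fazel}.

\section{Proof Sketch}

\subsection{Lower Bound}

\paragraph{The gain is a list of inner products.}
On $\mathcal G(h,q)$, the optimal controller cancels the disturbance using the cross-correlations of $C$ and $D$. Each nonzero entry of $K_\star$ is a multiple of $\ip{CV}{D}$ for a known shift $V$. The useful information about $D$ thus lies in fewer than $dm$ directions, but these directions depend on all of $C$.

\paragraph{The learner cannot aim (Theorem~\ref{thm:lb}).}
We cut the rollouts into batches. The memory at the end of a batch retains about $S$ of the $pm$ dimensions of Fisher information on $D$. To make these the right dimensions, the learner would have to know $C$. But its previous memory holds only $S$ bits about $C$, and the weak coupling $\kappa$ ensures that one batch reveals little more. Hence only a fraction $O(S/(pm))$ of the useful information survives. This is true of every batch, however much data came before it. Section~\ref{sec:lb} gives the proof.

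\subsection{Upper Bounds}

\paragraph{Model-based (Theorems~\ref{thm:ce} and~\ref{thm:cefam}).}
We differentiate the Riccati equation. On the hard family, the main contributions from different delays are orthogonal, so their variances add (Sections~\ref{sec:cefam} and~\ref{sec:ce}).

\paragraph{Model-free (Theorems~\ref{thm:ubfam} and~\ref{thm:ub}).}
Least squares errors in different rows of $\Theta$ are uncorrelated to first order. Giving each of $g$ groups of rows its own share of the data therefore multiplies the error covariance by $g$. A reference model of accuracy $N^{-1/3}$ is enough to linearize the gain. Each of its entries costs only about $N^{2/3}$ rollouts, so regenerating it many times uses a vanishing fraction of the data (Sections~\ref{sec:ubfam} and~\ref{sec:ub}).

\section{Conclusion}

When model-free is defined by memory, the gap between model-based and model-free policy optimization on LQR cannot be closed by any algorithm. Its worst-case size is $n^2/S$, up to a factor of $\log N$.

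Several questions remain. Our bounds start at a large polynomial sample size, which we have not optimized, and the hard systems are weakly coupled. It would be interesting to know whether a random, lightly damped system shows the same gap. Other natural steps are to remove the logarithm, and to treat regret along a single trajectory, where the plant can itself serve as a noisy memory.

\appendix

\section{Toolbox}

Information is measured in nats. Matrices are treated as vectors through the Frobenius inner product. The first lemma bounds what a short message can say about a Gaussian vector.

\begin{lem}[cf.~\cite{barnes}]\label{lem:message}
Let $\omega$ be a standard Gaussian vector, and let the random variable $M$ take at most $2^S$ values. Then $\mathcal F=\Cov(\E[\omega\mid M])$ satisfies $\mathcal F\preceq I$ and $\Tr\mathcal F\le2S$.
\end{lem}
\begin{proof}
The first claim is the law of total variance. For $v=\E[\omega\mid M=a]$, Jensen's inequality gives $\mathbb P(M=a)e^{\norm v^2}\le\E e^{\ip v\omega}=e^{\norm v^2/2}$. So $\norm v^2\le2\ln(1/\mathbb P(M=a))$, and we average over $a$.
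\end{proof}

The second lemma says that aligning a quadratic form with a random vector requires information about that vector.

\begin{lem}\label{lem:align}
Suppose $\E e^{\ip vU}\le e^{\sigma^2\norm v^2/2}$ for all $v$. Let $H$ be a function of a random variable $Y$, with $0\preceq H\preceq aI$ and $\Tr H\le2aS$. Then $\E\ip U{HU}\le4\sigma^2a\,(I(U;Y)+S)$.
\end{lem}
\begin{proof}
Fix a value of $H$, and let $\gamma$ be standard Gaussian and independent of $U$. Under the marginal law of $U$,
\[
\E e^{\ip U{HU}/(4\sigma^2a)}=\E e^{\ip{H^{1/2}\gamma}{U}/(\sigma\sqrt{2a})}\le\E e^{\ip\gamma{H\gamma}/(4a)}=\det\Big(I-\frac H{2a}\Big)^{-1/2}\le e^{S}.
\]
The last step uses $-\ln(1-x)\le2x$ on $[0,1/2]$. Now apply the Donsker--Varadhan inequality $\E f(U,Y)\le I(U;Y)+\ln\E e^{f(U',Y)}$, where $U'$ is a copy of $U$ independent of $Y$.
\end{proof}

\begin{lem}\label{lem:stiefel}
If $p\ge2m$ and $U$ is a uniformly random $p\times m$ matrix with orthonormal columns, then the hypothesis of Lemma~\ref{lem:align} holds with $\sigma^2=2/p$.
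\end{lem}
\begin{proof}
Let $W=U\Upsilon$ be the QR factorization of a standard Gaussian matrix. The factors are independent. The matrix $\E\Upsilon$ is diagonal, with entries $\E\chi_{p-j+1}\ge\sqrt{p-j}\ge\sqrt{p/2}$. Since $\ip vU=\E[\ip{v(\E\Upsilon)^{-1}}{W}\mid U]$, Jensen's inequality gives the claim.
\end{proof}

We also need two standard LQR identities. For a stabilizing $K$, let $P_K$ be its value matrix and $\Sigma_K\succeq I$ its stationary covariance. Put $\Psi_K=R+B^\top P_KB$ and $U_K=RK+B^\top P_K(A+BK)$. Then $J(K)=\Tr P_K$ and $U_{K_\star}=0$. If $K+\Delta$ is also stabilizing, then~\cite{fazel}
\begin{equation}\label{eq:diff}
J(K+\Delta)-J(K)=\Tr\big(\Sigma_{K+\Delta}(2\Delta^\top U_K+\Delta^\top\Psi_K\Delta)\big).
\end{equation}
Next, $K(\Theta)$ is smooth on the set of stabilizable pairs. Write $L=A+BK_\star$, and for a perturbation $\delta\Theta=(\delta A,\delta B)$ write $\delta L=\delta A+\delta B\,K_\star$. The Riccati equation gives
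$\delta P=\sum_{k\ge0}(L^k)^\top(\delta L^\top PL+L^\top P\,\delta L)L^k$.
Differentiating $U_{K_\star}=0$ and substituting yields
\begin{equation}\label{eq:dK}
-\Psi\,\partial K[\delta\Theta]=\sum_{k\ge0}(PL^kB)^\top\delta L\,L^k+\Big(\delta B^\top PL+\sum_{k\ge0}(\delta L\,L^kB)^\top PL^{k+2}\Big).
\end{equation}

\section{Analysis of the Hard Family}

\subsection{Preliminary Calculations}

\paragraph{The optimal gain.}
Without noise, $\xi_t=Z^t\xi_0+\sum_{s<t}E_{t-s}u_s$, and these summands lie in different blocks. Since $C^\top C=\kappa^2I$, the part of the total cost that depends on the inputs is
\[
\sum_{s\ge0}\Big(\alpha\norm{u_s}^2+2u_s^\top\sum_{j=1}^hE_j^\top C^\top DZ^j\zeta_s\Big),\qquad\alpha:=q+h(q+\kappa^2).
\]
Minimizing term by term gives
\[
K_\star=(0,F,0),\qquad F=-\frac1\alpha\sum_{j=1}^hE_j^\top C^\top DZ^j,\qquad\Psi=\alpha I .
\]
Note that $qh\le\alpha\le3qh$ and $\alpha\ge2h\kappa^2$. Hence $\norm F\le1/2$ and $\norm F_F\le\norm D_F/(2\kappa)$.

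Let $\iota=(i,a,a')$ range over $1\le i<h$ and $1\le a,a'\le d$. Define
\[
V_\iota=\sum_{j=1}^{h-i}(E_je_a)(E_{i+j}e_{a'})^\top,\qquad\theta_\iota=\ip{CV_\iota}{D}.
\]
The $(a,a')$ entry of $FE_i$ is $-\theta_\iota/\alpha$, and $FE_h=0$. Each $V_\iota$ is a partial permutation matrix of rank $h-i$. By counting,
\begin{equation}\label{eq:V}
\norm{CV_\iota}_F^2=\kappa^2(h-i),\qquad\sum_\iota V_\iota V_\iota^\top\preceq mI,\qquad\sum_\iota V_\iota^\top V_\iota\preceq mI .
\end{equation}

\paragraph{Covariances.}
Put $\tau=\min\{T,h\}$, so that $T\tau=hT_e$. The $j$-th block of $\zeta_t$ has covariance $\min\{j,t\}I_d$. The stationary covariance of $\zeta$ is $\Lambda=\diag(I_d,2I_d,\dots,hI_d)$.

Under random inputs, all coordinates of $(\xi_t,\zeta_t,u_t)$ are independent. The $j$-th block of $\xi_t$ has covariance $(\min\{j,t\}+\frac nd\mathbf 1_{j\le t})I_d$. The sensor signal $s_t=C\xi_t+D\zeta_t$ therefore satisfies
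\begin{equation}\label{eq:signal}
\E\norm{s_t}^2\le\kappa^2(hn+2mh)\le n^{-2}.
\end{equation}
Let $G_0=\diag(hI_m,\Lambda,I_p,hI_d)$, and let $\tilde z_t$ be $z_t$ with $s_{t-1}$ subtracted from its $y$ block. At least $T/3$ of the times $t<T$ satisfy $t\ge T/2$. At these times $\Cov(\tilde z_t)$ dominates both $I$ and $\frac\tau{2h}G_0$. By \eqref{eq:signal}, $\Cov(z_t)\succeq\frac12\Cov(\tilde z_t)-n^{-2}I\succeq\frac14\Cov(\tilde z_t)$. So $G$ and its $\xi$ and $\zeta$ blocks satisfy
\begin{equation}\label{eq:G}
G\succeq\frac{T_e}{24}G_0,\qquad G_\xi\succeq\frac{T_e}6hI,\qquad G_\zeta\succeq\frac{T_e}6\Lambda .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

Let $C=\kappa U$, with $U$ as in Lemma~\ref{lem:stiefel}. Independently, draw the entries of $D$ i.i.d.\ with density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$, where $\rho=n^{-6}$. This density has Fisher information $\pi^2/\rho^2$. Call the joint density $\mu$. We have $\norm D_F\le n^{-5}$, so the instance is in the family and $\norm F_F\le\kappa/(2\sqrt h)$. We bound the risk averaged over this prior, and so we may fix the learner's random seed. Put $\varphi=\min\{1,S/(nm)\}$.

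\paragraph{From control to estimation.}
Let $\widehat F$ be the $\zeta$ block of $\Kh$ if $\norm\Kh_F\le\kappa$, and let $\widehat F=0$ otherwise. Let $\hat\theta_\iota$ be $-\alpha$ times the $(a,a')$ entry of $\widehat FE_i$. We claim that
\begin{equation}\label{eq:reduce}
\min\{1,J(\Kh)-J_\star\}\ \ge\ \frac\alpha3\norm{(\widehat F-F)\Lambda^{1/2}}_F^2\ \ge\ \frac1{3\alpha}\sum_\iota i\,(\hat\theta_\iota-\theta_\iota)^2 .
\end{equation}
The second inequality is immediate. The middle term is at most $4h^2\kappa^2\le1$, so for the first we may ignore the truncation and assume that $\Kh$ is stabilizing. With $\Delta=\Kh-K_\star$ and $\widehat L=A+B\Kh$, identity \eqref{eq:diff} gives
\[
J(\Kh)-J_\star=\alpha\sum_{s\ge0}\norm{\Delta\widehat L^s}_F^2 .
\]
If $\norm\Kh_F>\kappa$, this is at least $\alpha\kappa^2/4\ge\alpha h\norm F_F^2$, which suffices. Otherwise put $A_0=\diag(Z,Z,0)$. Then $\norm{\widehat L-A_0}\le3\kappa$, so $\norm{\widehat L^s-A_0^s}\le(1+3\kappa)^h-1\le2/n$ for $s\le h$. Therefore
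\[
\norm{(\widehat F-F)\Lambda^{1/2}}_F^2\le\sum_{s<h}\norm{\Delta A_0^s}_F^2\le2\sum_{s<h}\norm{\Delta\widehat L^s}_F^2+\frac{8h}{n^2}\norm\Delta_F^2\le3\sum_{s\ge0}\norm{\Delta\widehat L^s}_F^2 .
\]
This proves \eqref{eq:reduce}.

\paragraph{Separating the data on $C$ from the data on $D$.}
Group the rollouts into batches of $b=\lceil m^2/T\rceil$, padding the last batch with ignored rollouts. There are at most $2N/b$ batches, and $m^2\le bT\le17n^2/16$. Let $M_j$ be the memory after batch $j$. We use the memory bound only for these states.

Let $t$ range over the $bT$ steps of batch $j$, and let $\xi_t^w$ be the value $\xi_t$ would have under zero inputs. Whatever the learner does,
\[
\norm{\xi_t}\le\beta_t:=\norm{\xi_t^w}+\sqrt{hn},\qquad\E\beta_t^2\le2mh+2hn\le\tfrac52hn .
\]
Take independent standard Gaussian $W_t\in\R^{p\times m}$ and $\gamma_t,\omega_t\in\R^p$, and generate the sensor readings by
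\[
\widetilde C_t=C+\frac{W_t}{\sqrt2\,\beta_t},\qquad Y_t=D\zeta_t+\frac{\omega_t}{\sqrt2},\qquad
y_{t+1}=\widetilde C_t\xi_t+\sqrt{\frac{1-\norm{\xi_t}^2/\beta_t^2}2}\,\gamma_t+Y_t .
\]
Given $C$, $D$, the delay line noises and the past, $y_{t+1}-C\xi_t-D\zeta_t$ is $\mathcal N(0,I_p)$. So this construction has the correct law, for any adaptive inputs.

Let $O_j$ consist of the delay line noises, the $\gamma_t$ and the $\widetilde C_t$ of the batch. The collection $(C,O_1,O_2,\dots)$ is independent of $D$. Moreover, $M_j$ is a fixed function of $M_{j-1}$, $O_j$ and $Y=(Y_t)_t$. This function does not involve $C$ or $D$.

Let $X$ be the $bT\times m$ matrix with rows $\zeta_t^\top$, and put $\mathcal Y_j=(M_{j-1},O_j,D)$. The noise that generates $X$ is independent of $C$ and of the rest of $\mathcal Y_j$. Given $\beta_t$, the relative entropy of $\widetilde C_t$ from its law at $C=0$ is $\beta_t^2\norm C_F^2$. The memory adds at most $S$ nats. So for every value $x$ of $X$,
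\begin{equation}\label{eq:info}
I(C;\mathcal Y_j\mid X=x)\le S+\tfrac52\,bT\,hn\,\kappa^2m\le S+h\le2S .
\end{equation}

\paragraph{The design matrix.}
We show that
\begin{equation}\label{eq:X}
\E\norm X^2\le3\,bT\tau .
\end{equation}
Within a rollout, give coordinate $a$ of block $i$ of $\zeta_t$ the label $(t-i,a)$. Coordinates with different labels are independent centered Gaussians of variance at most $\tau$. Each entry of $X^\top X$ is a sum of $bT$ products. On the diagonal these products are independent. Off the diagonal, each involves two different labels, and different times give different pairs of labels, so the products are uncorrelated. Each entry thus has variance at most $2bT\tau^2$. Since $\E X^\top X\preceq bT\tau I$, we get $\E\norm X^2\le bT\tau+m\tau\sqrt{2bT}$. As $m^2\le bT$, this gives \eqref{eq:X}.

\paragraph{The useful information in one batch.}
Let $p_j$ be the conditional probability mass function of $M_j$ given $(C,\mathcal Y_j)$. It does not depend on $C$. Each of its values is the probability that $Y=DX^\top+\omega/\sqrt2$ lies in a set determined by $(M_{j-1},O_j)$. It is therefore smooth in $D$, with score
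\[
\ell_j:=\nabla_D\ln p_j(M_j)=\sqrt2\,\E[\omega\mid M_j,\mathcal Y_j]\,X .
\]
Given $(C,\mathcal Y_j)$, the score is centered, and its covariance $\mathcal F_j$ is a function of $\mathcal Y_j$ alone. By Lemma~\ref{lem:message},
\[
\mathcal F_j\preceq2\norm X^2I,\qquad\Tr\mathcal F_j\le4S\norm X^2 .
\]
Let $\mathcal V_\iota$ be the linear map $C\mapsto CV_\iota$, and put $H_j=\sum_\iota\mathcal V_\iota^*\mathcal F_j\mathcal V_\iota$. Then
\[
\sum_\iota\E\ip{CV_\iota}{\ell_j}^2=\E\ip C{H_jC}.
\]
By \eqref{eq:V}, $H_j\preceq aI$ and $\Tr H_j\le2aS$, where $a=2m\norm X^2$. Apply Lemma~\ref{lem:align} conditionally on $X$, with $\sigma^2=2\kappa^2/p\le4\kappa^2/n$ and the bound \eqref{eq:info}. This gives
\[
\E[\ip C{H_jC}\mid X]\le48\,a\kappa^2S/n .
\]
We also always have $\ip C{H_jC}\le a\kappa^2m$. Taking the smaller bound, using \eqref{eq:X} and summing over batches,
\begin{equation}\label{eq:fisher}
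\sum_j\sum_\iota\E\ip{CV_\iota}{\ell_j}^2\ \lesssim\ \varphi\,\kappa^2m^2NT\tau .
\end{equation}

\paragraph{Putting it together.}
We use the van Trees argument. Given $C$ and all the $O_j$, the joint density of $D$ and the memory states is $\mu(D)\prod_jp_j(M_j)$. Its logarithmic gradient in $D$ is $\ell=\nabla\ln\mu(D)+\sum_j\ell_j$. The estimate $\hat\theta_\iota$ is a function of the last memory state, and $\mu$ vanishes on the boundary of its support. Integrating by parts in $D$ along the direction $CV_\iota$ gives
\[
\E\big[(\hat\theta_\iota-\theta_\iota)\ip{CV_\iota}{\ell}\big]=\E\norm{CV_\iota}_F^2=\kappa^2(h-i).
\]
Given $C$, $D$ and all the $O_j$, the $\ell_j$ are martingale differences. So by \eqref{eq:fisher},
\[
\sum_\iota\E\ip{CV_\iota}\ell^2\lesssim\kappa^2m^2(\rho^{-2}+\varphi NT\tau)\lesssim\varphi\,\kappa^2m^2NT\tau ,
\]
where we used $\varphi\ge n^{-2}$ and $N\ge n^{14}$. Multiply the previous identity by $\sqrt i$, sum over $\iota$, and apply Cauchy--Schwarz. Since $\sum_\iota\sqrt i\,(h-i)\gtrsim m^2\sqrt h$,
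\[
\sum_\iota i\,\E(\hat\theta_\iota-\theta_\iota)^2\gtrsim\frac{\kappa^4m^4h}{\varphi\,\kappa^2m^2NT\tau}=\frac{\kappa^2m^2}{\varphi NT_e}.
\]
By \eqref{eq:reduce} and $\alpha\le3qh$, the average risk is $\gtrsim r/(\varphi N)$. \qed

\subsection{Proof of Theorem~\ref{thm:cefam}}\label{sec:cefam}

The second moment of a linear function of a centered Gaussian is monotone in the covariance. In view of \eqref{eq:G}, it suffices to show that for $\delta\Theta=WG_0^{-1/2}$, the right side of \eqref{eq:dK} times $\Sigma^{1/2}$ has expected squared Frobenius norm $O(\kappa^2m^2)$. Indeed, we then have $\Rp\lesssim\kappa^2m^2/(\alpha T_e)\le dm/T_e=r$. We use the identity
\begin{equation}\label{eq:gauss}
\E\Big\lVert\sum_ka_k^\top Wb_k\Big\rVert_F^2=\sum_{k,l}\ip{a_k}{a_l}\ip{b_k}{b_l}.
\end{equation}

Since $K_\star$ acts only on $\zeta$, we have $L^kB=A^kB=(E_{k+1};0;CE_k)$, which vanishes for $k>h$. Since $y$ does not affect later states, $P=\diag(P',I_p)$. Comparison with the zero input gives $\norm{P'}\le3h\kappa^2$.

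In stationarity under $K_\star$, we have $\E\norm u^2\le h\norm F_F^2\le m/4$ and $\E\zeta^\top\Lambda^{-1}\zeta=m$. It follows that
\[
\E\norm\xi^2\le2mh,\qquad\E\norm\zeta^2\le mh,\qquad\E\norm{C\xi+D\zeta}^2\le6\kappa^2mh .
\]
For $k\ge1$ we have $L^k\Sigma(L^k)^\top\preceq L\Sigma L^\top\preceq\Sigma$, and the $y$ block of $L\Sigma L^\top$ is $\Cov(C\xi+D\zeta)$. So the matrices $b_k=G_0^{-1/2}(I;K_\star)L^k\Sigma^{1/2}$ satisfy $\norm{b_0}_F^2\lesssim n$, and
\begin{equation}\label{eq:bk}
\norm{b_k}_F^2\lesssim m,\qquad\norm{PL^k\Sigma^{1/2}}_F^2\lesssim\kappa^2mh\qquad(k\ge1).
\end{equation}

The first sum in \eqref{eq:dK} contributes $\sum_{k=0}^h(PA^kB)^\top Wb_k$. Split $PA^kB$ into its $y$ block and the rest. The $y$ blocks $CE_k$ are mutually orthogonal, have squared norm at most $d\kappa^2$, and vanish at $k=0$. By \eqref{eq:gauss} and \eqref{eq:bk}, they contribute $O(hd\kappa^2m)=O(\kappa^2m^2)$. The rest has Frobenius norm at most $3h\kappa^2\sqrt d$ for each $k$. By the triangle inequality it contributes $O(h^4\kappa^4dn)$, which is $O(\kappa^2m^2)$ because $\kappa^2h^2n\le1$.

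The bracket in \eqref{eq:dK} contributes $\sum_{k=-1}^h(Wc_k)^\top PL^{k+2}\Sigma^{1/2}$, where $c_{-1}=G_0^{-1/2}(0;I_d)$ and $c_k=G_0^{-1/2}(A^kB;0)$ for $k\ge0$. The $c_k$ are mutually orthogonal and $\norm{c_k}_F^2\le2d/h$. By \eqref{eq:gauss} and \eqref{eq:bk}, this contribution is $O(d\kappa^2mh)=O(\kappa^2m^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:ubfam}}\label{sec:ubfam}

Split the sensors into $g=\lceil p/k\rceil$ groups of at most $k$, and let $N'=\lfloor N/(2g)\rfloor$. For each group in turn, use two separate sets of $N'$ rollouts with random inputs to form the corresponding rows of
\[
\widehat C=\frac1{N'}\sum y_{t+1}\xi_t^\top G_\xi^{-1},\qquad\widehat D=\frac1{N'}\sum y_{t+1}\zeta_t^\top G_\zeta^{-1}.
\]
The matrices $G_\xi$ and $G_\zeta$ are diagonal and known. Add the contribution of these rows to each $\hat\theta_\iota=\ip{\widehat CV_\iota}{\widehat D}$, and discard the rows. Return $\Kh=(0,\widehat F,0)$, where $\widehat FE_i$ has entries $-\hat\theta_\iota/\alpha$ and $\widehat FE_h=0$. This stores $O((k+d)m)$ numbers. The closed loop is nilpotent, and by \eqref{eq:diff},
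\[
J(\Kh)-J_\star=\alpha^{-1}\sum_\iota i\,(\hat\theta_\iota-\theta_\iota)^2 .
\]

The estimates $\widehat C$ and $\widehat D$ are unbiased and independent. For one rollout and any fixed matrix $H$,
\[
\E\Big(\sum_ty_{t+1}^\top H\xi_t\Big)^2\le\E\Big[\Big(1+\sum_t\norm{s_t}^2\Big)\sum_t\norm{H\xi_t}^2\Big]\le4\,\E\sum_t\norm{H\xi_t}^2 .
\]
The last step uses \eqref{eq:signal}, $T\le n^2$, Cauchy--Schwarz, and the bound $\E f^2\le3(\E f)^2$ for nonnegative quadratic forms $f$ in independent Gaussian and sign variables. The same holds with $\zeta$ in place of $\xi$. With $v=24/(N'T_e)$, \eqref{eq:G} now gives
\[
\Var\ip H{\widehat C}\le\frac vh\norm H_F^2,\qquad\Var\ip H{\widehat D}\le v\norm{H\Lambda^{-1/2}}_F^2 .
\]
The error $\hat\theta_\iota-\theta_\iota$ is the sum of the uncorrelated terms
\[
\ip{(\widehat C-C)V_\iota}D,\qquad\ip{CV_\iota}{\widehat D-D},\qquad\ip{(\widehat C-C)V_\iota}{\widehat D-D}.
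\]
Their variances are at most $v\kappa^2$, $v\kappa^2h/i$ and $v^2p$. Since $N\ge n^{14}$, we have $vp\le\kappa^2$. Summing gives $\Risk\lesssim v\kappa^2m^2/\alpha\lesssim gr/N$.

Outside an event of probability $N^{-2}$, every observed coordinate is at most $N$ in magnitude. So fixed-point arithmetic with $O(\log N)$ bits per number changes the risk by $O(N^{-2})$. This is $O(r/N)$, since $r\ge n^{-6}$. Taking the largest $k\le p$ that fits in $S$ bits completes the proof. \qed

\section{Analysis of General Instances}

In this section the instance is $\Gamma$-regular. We write $\poly$ for a quantity bounded by an absolute power of $\Gamma$, which may change from line to line. The exponent in $N\ge\Gamma^c$ is chosen last. For matrices, $O(\cdot)$ refers to the Frobenius norm.

\subsection{Preliminary Calculations}

\begin{lem}\label{lem:smooth}
(a) Suppose $J(K)\le\poly$. Then $\norm K\le\poly$. Throughout a ball of radius $1/\poly$ around $(\Theta,K)$, we have $\norm{(A+BK)^s}\le\poly\,(1-1/\poly)^s$, and $P_K$, $\Sigma_K$, $J(K)$ and their first derivatives are bounded by $\poly$.

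(b) Throughout a ball of radius $1/\poly$ around $\Theta$, the instance is $2\Gamma$-regular and $I\preceq G\preceq\poly\cdot I$. There, the derivative of $G(\cdot)$ and the first two derivatives of $K(\cdot)$ are bounded by $\poly$.
\end{lem}
\begin{proof}
Put $L=A+BK$. We have $\Gamma^{-1}(I+K^\top K)\preceq P_K\preceq J(K)I$ and $L^\top P_KL\preceq P_K-Q$. These give the bounds on $K$ and $L^s$ at the center. If $\norm{L^s}\le a\lambda^s$ for all $s$, then expanding the power gives $\norm{(L+\Delta)^s}\le a(\lambda+a\norm\Delta)^s$, as in~\cite[Lemma B.1]{tu}. So the decay persists on the ball. The series for $P_K$ and $\Sigma_K$ can then be differentiated term by term, which proves (a).

For (b), apply (a) at $K=0$ to get $2\Gamma$-regularity. The claims on $G$ follow from
\begin{equation}\label{eq:Gform}
G=\diag\Big(\sum_{s=0}^{T-2}(T-1-s)A^s\big(I+\tfrac ndBB^\top\big)(A^s)^\top,\ \tfrac{nT}dI_d\Big).
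\end{equation}
The optimal gain of each nearby instance has cost at most $2\Gamma$, so (a) applies to it. Then \eqref{eq:dK} bounds $\partial K$, and differentiating \eqref{eq:dK} term by term bounds $\partial^2K$.
\end{proof}

For a set of $N'$ rollouts with random inputs, where $N/(2n)\le N'\le N$, write
\[
\widehat G=\frac1{N'}\sum z_tz_t^\top,\qquad\widehat W=\frac1{N'}\sum w_tz_t^\top .
\]
The entries are averages of $N'$ independent variables with subexponential norm at most $\poly$. By Bernstein's inequality, $\E\norm{\widehat W}_F^4\le\poly/N^2$, and with probability at least $1-N^{-4}$,
\begin{equation}\label{eq:conc}
\norm{\widehat G-G}_F\le N^{-1/3},\qquad\norm{\widehat W}_F\le N^{-1/3}.
\end{equation}
The terms $w_tz_t^\top$ are martingale differences. So the rows of $\widehat WG^{-1}$ are centered and uncorrelated, each with covariance $G^{-1}/N'$.

\begin{lem}\label{lem:risk}
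Let $\Xi$ have centered, uncorrelated rows of covariance $G^{-1}/N'$, with $\E\norm\Xi_F^4\le\poly/N^2$. Suppose that with probability at least $1-N^{-2}$,
\[
\norm\Xi_F\le\poly\,N^{-1/3}\qquad\text{and}\qquad\Kh=K_\star+\partial K(\Theta)[\Xi]+O(\poly\,N^{-2/3}).
\]
Then $|\Risk-\Rp/N'|\le\poly\,N^{-7/6}$.
\end{lem}
\begin{proof}
On the stated event, \eqref{eq:diff}, Lemma~\ref{lem:smooth} and $\Sigma\succeq I$ give
\[
J(\Kh)-J_\star=(1+O(\poly\,N^{-1/3}))\norm{\Kh-K_\star}_\star^2<1 .
\]
This differs from $\norm{\partial K[\Xi]}_\star^2$ by at most $\poly\,(N^{-1/3}\norm\Xi_F^2+N^{-2/3}\norm\Xi_F+N^{-4/3})$, whose expectation is at most $\poly\,N^{-7/6}$. The complementary event contributes at most $N^{-2}$ to the risk. By Cauchy--Schwarz, it contributes at most $\poly\,N^{-2}$ to $\E\norm{\partial K[\Xi]}_\star^2=\Rp/N'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}\label{sec:ce}

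Take $N'=N$. On the event \eqref{eq:conc},
\[
\widehat\Theta-\Theta=\widehat W\widehat G^{-1}=\widehat WG^{-1}+O(\poly\,N^{-2/3}).
\]
Expand $K(\cdot)$ using Lemma~\ref{lem:smooth}, and apply Lemma~\ref{lem:risk} with $\Xi=\widehat WG^{-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

We first construct the reference model. Put $\delta=N^{-1/3}$, $\nu=n(n+d)+1$ and $\epsilon=\delta/(7\nu)$. In a rollout with $u_0=0$ and $u_1$ uniform on $\{\pm1\}^d$, the vector $z_1$ has identity covariance, so $\E x_2z_1^\top=\Theta$. A \emph{probe} averages one entry of $x_2z_1^\top$ over $\poly\,N^{2/3}\log N$ such rollouts, using $O(\log N)$ bits. By Bernstein's inequality, it is \emph{accurate}, meaning within $\epsilon$ of the true entry, with probability at least $1-N^{-4}$.

\begin{lem}\label{lem:pilot}
Suppose all probes are accurate. With at most $\nu^2$ probes and $O(\log N)$ bits, one can select a grid of mesh $\delta$ such that every later probe falls in the same grid cell as the true entry.
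\end{lem}
\begin{proof}
For $s=0,\dots,\nu-1$, probe every entry once. Select the first grid $(s/\nu+\mathbb Z)\delta$ that is at distance more than $2\epsilon$ from all of its probes. An entry can cause a grid to be rejected only if it lies within $3\epsilon$ of that grid. Different grids are at least $7\epsilon$ apart, so each entry rejects at most one, and some grid is selected. Every true entry is more than $\epsilon$ away from the selected grid.
\end{proof}

One probe therefore returns any desired entry of a single matrix $\Theta_0$, with $\norm{\Theta_0-\Theta}_F\le2n\delta$. We next show that this kind of access suffices for the computations in Algorithm~\ref{alg:mf}.

\begin{lem}\label{lem:space}
Suppose we can read individual entries of a $2\Gamma$-regular instance $\Theta'$. Then $K(\Theta')$, and $G(\Theta')^{-1}v$ for a stored vector with $\norm v\le N$, can be computed to accuracy $1/N$ using $O(nd\log N)$ bits and $\poly\log^3N$ reads.
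\end{lem}
\begin{proof}
All quantities in this proof refer to $\Theta'$. Start at $K=0$ and iterate $K\leftarrow K-\eta U_K$. By Lemma~\ref{lem:smooth}, there is a step size $\eta=1/\poly$ such that, whenever $J(K)\le3\Gamma$, the next iterate is stabilizing and $\eta\norm{\Psi_K}\le1$. Apply \eqref{eq:diff} once with $\Delta=-\eta U_K$, and once with $\Delta=K_\star-K$, completing the square. This gives
\[
J(K-\eta U_K)\le J(K)-\eta\norm{U_K}_F^2,\qquad J(K)-J_\star\le\Tr(\Sigma U_K^\top\Psi_K^{-1}U_K)\le\poly\norm{U_K}_F^2 .
\]
So each step multiplies $J(K)-J_\star$ by at most $1-1/\poly$. An error of $N^{-4}$ in the step adds at most $\poly\,N^{-4}$. By induction, $J(K)\le3\Gamma$ throughout. After $\poly\log N$ steps,
\[
\norm{K-K_\star}_F^2\le\Gamma\,(J(K)-J_\star)\le\poly\,N^{-4}\le N^{-2}.
\]

To compute a step, write $L=A+BK$ and use
\[
U_K^\top=K^\top R+\sum_{s\ge0}(L^\top)^{s+1}(Q+K^\top RK)L^sB .
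\]
By Lemma~\ref{lem:smooth}, $\poly\log N$ terms suffice. Compute each term separately, by repeatedly multiplying an $n\times d$ matrix by $L$ or $L^\top$. Each product reads every entry of $\Theta'$ once and needs $O(nd)$ numbers. All powers of $L$ are bounded by $\poly$, so $O(\log N)$ bits per number give the required accuracy.

For $G^{-1}v$, iterate $a\leftarrow a+(v-Ga)/\poly$ for $\poly\log N$ steps. This map is a contraction with factor $1-1/\poly$. By \eqref{eq:Gform}, $Ga$ is obtained from $\poly$ matrix-vector products using $O(n)$ numbers.
\end{proof}

\paragraph{Resources.}
Algorithm~\ref{alg:mf} stores the grid offset, $\Kh$, $O(k)$ rows, and the workspace of Lemma~\ref{lem:space}. This is $O((k+d)n\log N)$ bits. An entry of $\Theta_0+\Delta_j$ costs one probe, because the nonzero rows of $\Delta_j$ are stored. There are $O(n)$ calls to Lemma~\ref{lem:space}, so all probes together use $\poly\,N^{2/3}\log^4N\le N^{3/4}$ rollouts. We fix the schedule of rollouts in advance, and return $0$ if a register overflows.

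\paragraph{Risk.}
Let $\widehat G_j$ and $\widehat W_j$ be the empirical matrices for group $j$. With probability at least $1-N^{-2}$, all probes are accurate, \eqref{eq:conc} holds for every group, and every observed coordinate is at most $N$ in magnitude. On this event no register overflows, and numerical errors are $O(\poly/N)$. Since $\widehat G_jG(\Theta_0)^{-1}=I+O(\poly\,N^{-1/3})$,
\[
\Delta_j=\Pi_j\big((\Theta-\Theta_0)\widehat G_j+\widehat W_j\big)G(\Theta_0)^{-1}
=\Pi_j(\Theta-\Theta_0)+\Pi_j\widehat W_jG^{-1}+O(\poly\,N^{-2/3}).
\]
The points $\Theta_0$ and $\Theta_0+\Delta_j$ all lie within $\poly\,N^{-1/3}$ of $\Theta$. Expanding $K(\cdot)$ at $\Theta$ and using $\sum_j\Pi_j=I$,
\[
\Kh=K_\star+\partial K\Big[\Theta_0-\Theta+\sum_j\Delta_j\Big]+O(\poly\,N^{-2/3})=K_\star+\partial K[\Xi]+O(\poly\,N^{-2/3}),
\]
where $\Xi=\sum_j\Pi_j\widehat W_jG^{-1}$. The groups use independent rollouts, so $\Xi$ satisfies the hypotheses of Lemma~\ref{lem:risk}. Finally, $N/N'=g\,(1+O(N^{-1/4}))$ and $\Rp\le\poly$. Hence $N\cdot\Risk\le g\,\Rp+\poly\,N^{-1/6}$. \qed

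\end{document}
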